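# Optimal Differentially Private Mechanisms for Every Sensitivity Set via Sumset Expansion

Claude

*Autonomous unpublished manuscript*

***Abstract*—We characterize the best accuracy that an $(\varepsilon,\delta)$-differentially private (DP) mechanism can attain on a vector sum query, for every sensitivity set, error norm, and dimension. The optimal error is the radius of the smallest ball containing a set that grows by a factor of at most $e^\varepsilon$ when about $(e^\varepsilon-1)/\delta$ random sensitivity vectors are added to it. The characterization is non-asymptotic, and no factor multiplies the error. Its losses are a factor $1+\eta$ in $\varepsilon$, a constant factor in $\delta$, and an additive term on the scale of the error of one scalar query. The mechanisms attaining it are staircases of random sumsets. As a first application, we show that for linear queries over a universe of size $M$, any $\delta\ll\varepsilon/M$ can be replaced by $\delta=0$ at essentially no cost. As a second, we obtain a single-letter formula for the optimal privacy loss of many adaptively composed vector queries, over all stateful mechanisms and for every rate of decay of $\delta$. For subexponentially small $\delta$, this loss is strictly below the KL-divergence optimum of memoryless mechanisms.**

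All proofs are given in the appendices.

## I. Introduction

A differentially private (DP) mechanism hides each individual's contribution by randomizing the answer to a query [1]. The basic design problem is to find the least distortion compatible with given parameters $(\varepsilon,\delta)$. Sharp answers are known for particular geometries. Staircase noise is optimal under pure DP for scalar queries [2], and for vector queries when error and sensitivity are measured in the same norm [3]. Truncated Laplace noise is nearly optimal for scalar queries under approximate DP [4]. Gaussian noise is asymptotically optimal for the Euclidean ball when $\varepsilon$ and a sufficiently small $\delta$ are fixed and the dimension grows [5]. For general linear queries, the known characterizations lose factors that grow with the dimension or with $1/\delta$ [6]–[8]. For counting queries, the optimal order is known [9], [10].

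A second line of work concerns the *large-composition regime*. Alghamdi *et al.* showed that the best mechanism to repeat many times minimizes a worst-case Kullback–Leibler (KL) divergence, first for scalar queries [11] and then for vector queries [12]. Gilani *et al.* treat finitely many repetitions through Rényi divergences [13]. One message of [12] is that a vector query should not be handled as a list of scalar queries with independent noise.

That message also applies across rounds. A sequence of $k$ queries in $\mathbb R^m$ is one query in $\mathbb R^{mk}$ whose sensitivity set is a product of balls, and nothing forces the noise to be independent between rounds. Finding the true optimum therefore calls for a sharp theory of general sensitivity sets. This paper gives one. The contributions are:

- We show that the optimal trade-off is governed by the *expansion* of finite sets under random shifts (Theorems 1 and 2, Corollary 1). The lower bound holds for all mechanisms, and the upper bound is attained by additive noise. No loss depends on the dimension.
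- We show that approximate DP has essentially no advantage over pure DP for linear queries once $\delta\ll\varepsilon/M$, where $M$ is the universe size (Corollary 2). The exponent of $M$ is optimal. The comparison in [7] loses polylogarithmic factors and concerns $\ell^2$ error. The post-processing method of [14] needs $\delta$ exponentially small in the output dimension.
- We determine the optimal privacy loss per round for adaptively chosen vector queries, for all $\delta=e^{-bk+o(k)}\to0$ and for pure DP (Theorem 3).
- We show that the mechanisms of [11], [12] are strictly suboptimal once memory is allowed (Theorem 4). For quadratic cost, we give a closed form that is accurate to a factor $1+O(\log m/m)$ (Theorem 5).

The main tool is Petridis's proof [15] of Plünnecke's sumset inequality [16]. The lower bounds concern datasets of unrestricted size, just as [11], [12] allow unrestricted query values. We make no claim of efficient sampling, and we do not treat subsampling.

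Sec. II defines expansion. Sec. III gives the converse, and Sec. IV gives the matching mechanisms. Sec. V draws consequences for pure DP. Sec. VI treats the large-composition regime.

### A. Notation and Assumptions

Logarithms are natural. We write $\|\cdot\|$ for the $\ell^2$ norm, $\mathcal B(s)$ for its closed ball of radius $s$, $|X|$ for cardinality, and $X+F=\{x+a:x\in X,\,a\in F\}$. The translate of a measure $P$ by $a$ is $T_aP$. Entropy, differential entropy, mutual information, and KL-divergence are denoted by $H$, $h$, $I$, and $D$. We set
$$\mathsf E_{e^\varepsilon}(P\,\|\,Q):=\sup_{B\text{ Borel}}P(B)-e^\varepsilon Q(B).$$
We use the conventions $\infty\cdot0=0$ and $1/\infty=0$.

## II. Differential Privacy and Sumset Expansion

Fix a nonempty compact set $\mathcal U\subset\mathbb R^n$ of records. A dataset $d$ is a finite multiset of records, and the query $f(d)$ is their sum. This covers every workload of $n$ linear queries, with $\mathcal U$ the set of columns of the query matrix. Neighboring datasets differ by adding or removing one record. The *sensitivity set* is
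$$K:=\mathcal U\cup(-\mathcal U)\cup\{0\}.$$
Every compact symmetric set containing $0$ arises in this way.

A mechanism assigns a probability measure $M_d$ on $\mathbb R^n$ to each dataset. It is $(\varepsilon,\delta)$-DP if $\mathsf E_{e^\varepsilon}(M_d\,\|\,M_{d'})\le\delta$ for all neighbors $d,d'$. The mechanism may be biased and may inspect the whole dataset. In particular, the Markov kernels $P_{Y|X}$ of [12] are included, by taking $M_d=P_{Y|X=f(d)}$.

An additive mechanism $M_d=T_{f(d)}P$ is $(\varepsilon,\delta)$-DP exactly when
$$\mathsf E_{e^\varepsilon}(T_aP\,\|\,P)\le\delta\qquad\text{for all }a\in K.\tag{1}$$
Such noise also protects any nonlinear query whose differences on neighbors lie in $K$.

Accuracy is specified by a nonempty compact set $S\subset\mathbb R^n$ of acceptable errors. We write $S_0:=S$ and $S_{j+1}:=S_j+K$.

**Definition 1.** For a positive integer $N$, the *expansion* of $S$ under $K$ is
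$$\Lambda_N(K,S):=\sup_\pi\ \inf_{X\subset S}\ \frac{\mathbb E\,|X+\{A_1,\dots,A_N\}|}{|X|}.\tag{2}$$
Here $\pi$ ranges over finitely supported distributions on $K$, the $A_i$ are i.i.d. with law $\pi$, and $X$ ranges over nonempty finite sets. We set $\Lambda_\infty:=\sup_N\Lambda_N$.

Expansion can be bounded by testing any density.

**Proposition 1.** *For every probability density $p$ on $\mathbb R^n$ with $\int_Sp>0$ and every finite $N$,*
$$\Lambda_N(K,S)\le\frac{1}{\int_Sp}\ \sup_{a_1,\dots,a_N\in K}\int\max_{i}p(y-a_i)\,dy.\tag{3}$$

**Remark 1.** The last integral is $N$ times the best probability of identifying one of $N$ equally likely shifts. Its logarithm is the maximal leakage [17] of that experiment. It is well known that DP limits such leakage [18]. Small leakage does not imply DP: uniform noise on a long interval has small leakage, yet it is not $(\varepsilon,0)$-DP for any $\varepsilon$. We show that the two requirements nevertheless permit essentially the same accuracy.

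## III. Necessity of Small Expansion

Every accurate private mechanism yields a set of small expansion, even if the mechanism is accurate only with small probability.

**Theorem 1.** *Suppose an $(\varepsilon,\delta)$-DP mechanism satisfies $M_d(f(d)+S)\ge\rho>0$ for every $d$. Let $\gamma>0$ and $J=\lfloor\gamma^{-1}\log(1/\rho)\rfloor$. Then, for $1\le N\le\infty$,*
$$\Lambda_N(K,S_J)\le e^{\varepsilon+\gamma}+\min(N,|K|)\,\frac{\delta}{\rho}.\tag{4}$$

**Remark 2.** The proof averages over a large box of datasets. This is the classical Hunt–Stein device, which also underlies the reduction to additive noise in [11], [12].

## IV. Proposed Optimal Mechanisms

Suppose the noise is uniform on a set $X$. To hide a shift, one places a lower layer of probability on $X+K$. That layer must be hidden in turn by a still lower layer on $X+K+K$, and so on. This is the principle of the staircase mechanism [2].

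Two changes make the principle work in general. First, under approximate DP it suffices to enlarge each layer by a random sample of shifts.

**Definition 2.** Fix a finite set $X$, a finitely supported distribution $\pi$ on $K$, an integer $N$, and $t\in(0,1)$. Let $F_1,F_2,\dots$ be independent sets, each formed by $N$ i.i.d. draws from $\pi$. The *sumset staircase* is the distribution
$$p(z)\ \propto\ \sum_{j\ge0}t^j\,\Pr[z\in X+F_1+\dots+F_j],\tag{5}$$
whenever the right side is summable.

Second, $X$ must be chosen so that later layers grow no faster than the first. Otherwise the outer layers could carry almost all the mass. The following averaged form of Petridis's lemma [15] provides this choice, and its proof is his.

**Lemma 1.** *Let $F$ be a random set of bounded cardinality, and put $\mu(U):=\mathbb E|U+F|$. Suppose a finite set $X$ satisfies $\mu(X)=\ell|X|$ and $\mu(X')\ge\ell|X'|$ for all $X'\subset X$. Then $\mu(X+V)\le\ell|X+V|$ for every finite set $V$.*

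These ingredients give the main construction.

**Theorem 2.** *Let $2\le N\le\infty$, $\gamma>0$, and $\Lambda_N(K,S)\le L<\infty$. There is an additive mechanism that is $(\varepsilon,\delta)$-DP with*
$$\varepsilon=\log L+\gamma,\qquad\delta=\frac{L-1}{N-1},\tag{6}$$
*and whose noise $Z$ satisfies*
$$\Pr[Z\notin S_j]\le e^{-\gamma(j+1)}\qquad\text{for all }j\ge0.\tag{7}$$
*The law of $Z$ is a weak limit of mixtures of sumset staircases.*

To compare the two theorems, fix any norm $\|\cdot\|_*$ and let $r:=\max_{a\in K}\|a\|_*$. Let $\mathrm{err}_\rho(\varepsilon,\delta)$ be the infimum of those $R$ for which some $(\varepsilon,\delta)$-DP mechanism has error at most $R$ with probability at least $\rho$ on every dataset. Define
$$R_N(\varepsilon):=\inf\big\{R\ge0:\ \Lambda_N(K,\{\|z\|_*\le R\})\le e^\varepsilon\big\}.$$

**Corollary 1.** *Let $0<\gamma<\varepsilon$, $\rho\in(0,1)$, and $0\le\delta\le\gamma\rho e^\varepsilon$. Put $N_-=\lfloor\gamma\rho e^\varepsilon/\delta\rfloor$ and $N_+=1+\lceil(e^\varepsilon-1)/\delta\rceil$, both infinite if $\delta=0$. Then*
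$$R_{N_-}(\varepsilon+2\gamma)-\frac r\gamma\log\frac1\rho\ \le\ \mathrm{err}_\rho(\varepsilon,\delta)\ \le\ R_{N_+}(\varepsilon-\gamma)+\frac r\gamma\log\frac1{1-\rho}.\tag{8}$$

**Remark 3.** Take $\gamma=\eta\min(\varepsilon,1)$ with $\eta$ small. Then $N_-$ and $N_+$ agree with $(e^\varepsilon-1)/\delta$ up to factors depending only on $\eta$ and $\rho$. For $\varepsilon\le1$, the additive terms are $O(r/(\eta\varepsilon))$ at fixed $\rho$, whereas the Laplace mechanism incurs error $r/\varepsilon$ on one scalar query. Thus (8) retains the leading constant whenever the error is much larger than that of one scalar query. The confidence level enters only through lower-order terms and the constant in $N_-$.

## V. Consequences for Pure Differential Privacy

If $\mathcal U$ has $M$ elements, then $|K|\le2M+1$. Theorem 1 therefore controls $\Lambda_\infty$ even when $\delta>0$.

**Corollary 2.** *Let $|\mathcal U|=M$ and $\gamma>0$. Suppose an $(\varepsilon,\delta)$-DP mechanism has $\|\cdot\|_*$-error at most $R$ with probability at least $\rho>0$ on every dataset, and*
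$$\delta\le\frac{\gamma\rho e^\varepsilon}{2M+1}.$$
*Then there is an additive $(\varepsilon+3\gamma,0)$-DP mechanism whose error, for every $\beta\in(0,1)$, is at most $R+\frac r\gamma\log\frac1{\rho\beta}$ with probability at least $1-\beta$.*

For example, [10] answers any $n$ counting queries with expected $\ell^\infty$ error $O(\sqrt{n\log(1/\delta)}/\varepsilon)$ when $\varepsilon\le1$ and $\delta\le1/2$. By Markov's inequality and Corollary 2, pure $\varepsilon$-DP then permits expected $\ell^\infty$ error $O(\sqrt{n\log(2M/\varepsilon)}/\varepsilon)$.

**Remark 4.** The threshold cannot be raised to $M^{-\theta}$ for any $\theta\in(0,1)$. Consider histograms, $\mathcal U=\{e_1,\dots,e_M\}$, with $\ell^\infty$ error and fixed $\varepsilon$. At $\delta=M^{-\theta}$, truncated Laplace noise [4] has error $\theta\log(M)/\varepsilon+O(1)$.

Now let $Z$ be additive $(\varepsilon',0)$-DP noise with $\Pr[\|Z\|_\infty\le R]\ge1/2$. Push coordinate $i$ away from zero by $\lfloor R\rfloor+1$ steps. This shows that, with probability at least $e^{-\varepsilon'(R+1)}/2$, only coordinate $i$ exceeds $R$ in magnitude. These $M$ events are disjoint, so $R\ge\log(M/2)/\varepsilon'-1$. For small $\gamma$ and large $M$, this rules out the conclusion of Corollary 2.

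Testing a Gaussian density in Proposition 1 gives an explicit calibration rule.

**Corollary 3.** *Let $\Sigma$ be positive definite, and suppose $\mathcal N(0,\Sigma)$ gives $S$ probability at least $e^{-\gamma}$. Let*
$$w:=\mathbb E\max_{a\in K}\langle\Sigma^{-1/2}a,G\rangle,\qquad G\sim\mathcal N(0,I_n).$$
*Then there is an additive $(w+2\gamma,0)$-DP mechanism satisfying (7).*

Thus the accuracy of any Gaussian mechanism, in any norm, is available under pure DP, with the Gaussian width in the role of $\varepsilon$.

## VI. The Large-Composition Regime

We return to the setting of [12], now allowing the mechanism to keep a state. In round $t=1,\dots,k$, an analyst chooses $x_t,x_t'\in\mathbb R^m$ with $\|x_t-x_t'\|\le s$, as functions of the earlier outputs. The mechanism receives either all the $x_t$ or all the $x_t'$, and it responds in round $t$ with $Y_t$.

The mechanism is $(\varepsilon,\delta)$-DP if, for every analyst, the two laws of $(Y_1,\dots,Y_k)$ have $\mathsf E_{e^\varepsilon}$-divergence at most $\delta$. It has cost at most $C$ if, for every analyst, on inputs $x_t$,
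$$\frac1k\sum_{t=1}^k\mathbb E\,c(Y_t-x_t)\le C.$$
Let $\varepsilon_k^\star(\delta,C)$ be the infimum of $\varepsilon$ over all such mechanisms.

**Assumption 1.** *The cost $c:\mathbb R^m\to[0,\infty)$ is continuous, $c(0)=0$, and $c(x)/\|x\|^\alpha$ tends to a positive finite limit as $\|x\|\to\infty$, for some $\alpha>0$.*

For a random vector $Z$ and a finitely valued shift $A$, which may depend on $Z$, define the *gain*
$$\Delta(Z;A):=I(A;Z+A)-I(A;Z).$$
It equals $h(Z+A)-h(Z)$ when these entropies are finite, and $H(Z+A)-H(Z)$ when $Z$ is finitely valued.

**Definition 3.** For $b\in[0,\infty]$ and $0\in\mathcal A\subset\mathbb R^m$, let
$$G_b(Z;\mathcal A):=\sup\{\Delta(Z;A):\ A\in\mathcal A\text{ finitely valued},\ I(A;Z)\le b\}.$$
This depends only on the law $P$ of $Z$, and we also write $G_b(P;\mathcal A)$. Define
$$\Gamma(b,C):=\inf_{P:\ \mathbb E_P[c]\le C}G_b(P;\mathcal B(s)).\tag{9}$$

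**Theorem 3.** *Let Assumption 1 hold and $C>0$. Suppose $\delta_k\to0$ and $\frac1k\log(1/\delta_k)\to b\in[0,\infty]$, where $\delta_k=0$ is allowed. Then*
$$\lim_{k\to\infty}\frac{\varepsilon_k^\star(\delta_k,C)}k=\Gamma(b,C).\tag{10}$$
*The limit is the same if only non-adaptive analysts are considered.*

**Remark 5.** At $b=0$, formula (9) is $\inf_Z\sup_AI(A;A+Z)$ with $A$ and $Z$ independent. This is the capacity of a peak-limited channel under the worst cost-limited noise, a game of the kind studied in [19]. At $b=\infty$, the passage from sumsets to entropies is close to the entropic description of magnification ratios in [20]. Information-constrained couplings also appear in [21].

Let $\mathrm{KL}^\star$ be the infimum of $\sup_{\|a\|\le s}D(P\,\|\,T_aP)$ over $P$ with $\mathbb E_P[c]\le C$. Suppose $c$ is a nondecreasing function of $\|x\|$. By [12, Theorems 1 and 2], this infimum is attained by a law with a density. Moreover, for fixed $\delta\in(0,1/2)$, repeating any one mechanism with bounded privacy-loss variance gives $\lim\varepsilon/k\ge\mathrm{KL}^\star$.

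**Theorem 4.** *If Assumption 1 holds and $c$ is a nondecreasing function of $\|x\|$, then for all $m$, all $s,C>0$, and every fixed $\delta\in(0,1)$,*
$$\limsup_{k\to\infty}\frac{\varepsilon_k^\star(\delta,C)}k\le\Gamma(0,C)<\mathrm{KL}^\star.$$

Finally, we evaluate the rate for quadratic cost. Put
$$g(b,x):=\frac m2\log\Big(1+x^2+2x\sqrt{1-e^{-2b/m}}\Big),\qquad\kappa_m^2:=\frac{mV_m^{2/m}}{2\pi e},$$
where $V_m$ is the volume of the unit ball. Stirling's formula gives $\kappa_m^2=1-O(\log m/m)$ as $m\to\infty$.

**Theorem 5.** *For $c(x)=\|x\|^2$, all $b\in[0,\infty]$, and all $s,C>0$,*
$$\kappa_m^2\,g\big(b,s/\sqrt C\big)\le g\big(b,\kappa_ms/\sqrt C\big)\le\Gamma(b,C)\le g\big(b,s/\sqrt C\big).\tag{11}$$

**Remark 6.** In high dimension, the loss per round runs from $\frac m2\log(1+s^2/C)$ for subexponential $\delta$ to $m\log(1+s/\sqrt C)$ for pure DP. For the parameters $m=10$, $C=2.5$, $s=1$ used in [12], Theorem 5 gives $1.24\le\Gamma(0,C)\le1.69$. Independent Gaussian noise has rate $2$.

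## Appendix A: Proofs of Proposition 1 and Theorem 1

It suffices to treat finite $N$. Fix $\pi$, let $F=\{A_1,\dots,A_N\}$, and put $\mu(X)=\mathbb E|X+F|$. Let $\lambda(S)$ be the infimum in (2) for this $\pi$. Every finitely supported $\phi\ge0$ with support in $S$ satisfies
$$\mathbb E\sum_z\max_{a\in F}\phi(z-a)=\int_0^\infty\mu(\{\phi>u\})\,du\ \ge\ \lambda(S)\sum_z\phi(z).\tag{12}$$

*Proof of Proposition 1.* The group generated by $\operatorname{supp}\pi$ is free abelian of finite rank. For any $\eta>0$ it therefore contains a finite box $\Omega$ with $|\Omega+\operatorname{supp}\pi|\le(1+\eta)|\Omega|$.

Apply (12) to $\phi_y=p\,\mathbf 1_{S\cap(y+\Omega)}$ and integrate over $y\in\mathbb R^n$. The right side becomes $\lambda(S)|\Omega|\int_Sp$. The left side is at most
$$\mathbb E\sum_{v\in\Omega+\operatorname{supp}\pi}\int\max_{a\in F}p(y+v-a)\,dy,$$
which is at most $(1+\eta)|\Omega|$ times the supremum in (3). Let $\eta\to0$ and take the supremum over $\pi$. ∎

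*Proof of Theorem 1.* Choose a finite $\mathcal U_0\subset\mathcal U$ such that every nonzero $a\in\operatorname{supp}\pi$ lies in $\pm\mathcal U_0$. Identify datasets over $\mathcal U_0$ with their histograms, so that $f$ is linear. For each $a\in\operatorname{supp}\pi$, choose $e_a$, equal to zero or to a signed unit vector, with $f(e_a)=a$.

Let $\Omega=\{1,\dots,T\}^{\mathcal U_0}$ and $\Omega^+=\{0,\dots,T+1\}^{\mathcal U_0}$. For $d\in\Omega^+$, let $m_d$ be the density of $M_d$ with respect to $\nu=\sum_{d\in\Omega^+}M_d$. The numbers
$$u_j:=\frac1{|\Omega|}\sum_{d\in\Omega}M_d(f(d)+S_j)$$
lie in $[\rho,1]$. Since $\rho e^{\gamma(J+1)}>1$, some $j\le J$ satisfies $u_{j+1}\le e^\gamma u_j$. For this $j$ and each output $y$, define
$$\phi_y(z):=\mathbf 1\{z\in S_j\}\sum_{d\in\Omega:\ y-f(d)=z}m_d(y).$$
This function has finite support in $S_J$, and $\int\sum_z\phi_y(z)\,d\nu(y)=|\Omega|u_j$.

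In the sum defining $\phi_y(z-a)$, write the dataset as $d+e_a$. Then $d\in\Omega^+$ and $y-f(d)=z$. Also, $z-a\in S_j$ implies $z\in S_{j+1}$. Hence
$$\max_{a\in F}\phi_y(z-a)\le\sum_{d\in\Omega^+:\ y-f(d)=z}\Big[e^\varepsilon m_d(y)\mathbf 1\{z\in S_{j+1}\}+\sum_{a\in F:\ d+e_a\in\Omega}\big(m_{d+e_a}(y)-e^\varepsilon m_d(y)\big)^+\Big].$$
By privacy, each positive part has $\nu$-integral at most $\delta$. Moreover, $|F|\le\min(N,|K|)$. Summing over $z$, integrating over $y$, and using (12) gives
$$\lambda(S_J)\,|\Omega|u_j\le e^\varepsilon\big(|\Omega|u_{j+1}+|\Omega^+\setminus\Omega|\big)+|\Omega^+|\min(N,|K|)\,\delta.$$
Divide by $|\Omega|u_j$, and use $u_j\ge\rho$ and $u_{j+1}\le e^\gamma u_j$. Since $|\Omega^+|/|\Omega|\to1$ as $T\to\infty$, this bounds $\lambda(S_J)$ by the right side of (4) for every $\pi$. ∎

## Appendix B: Proofs for Sections IV and V

*Proof of Lemma 1.* Add the translates of $X$ one at a time. Suppose $\mu(U)\le\ell|U|$, and let $U'=X+v$. The inclusion $(U\cap U')+F\subset(U+F)\cap(U'+F)$ gives
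$$\mu(U\cup U')\le\mu(U)+\mu(U')-\mu(U\cap U').$$
The set $U\cap U'$ is a translate of a subset of $X$, so $\mu(U\cap U')\ge\ell|U\cap U'|$. The right side is therefore at most $\ell|U\cup U'|$. ∎

*Proof of Theorem 2.* Assume first that $N<\infty$. Fix $\pi$ and $L'>L$.

**Step 1: accuracy.** By (2), some finite subset of $S$ has ratio $\mu(\cdot)/|\cdot|$ at most $L'$. Among its nonempty subsets, let $X$ minimize this ratio. Put
$$X_j=X+F_1+\dots+F_j\subset S_j,\qquad\phi_j(z)=\Pr[z\in X_j],\qquad n_j=\sum_z\phi_j(z).$$
Lemma 1 gives $\mu(X_j)\le L'|X_j|$ for every realization, so $n_{j+1}\le L'n_j$.

Let $t=1/(L'e^\gamma)$. Each weight $t^{j+1}n_{j+1}$ is at most $e^{-\gamma}$ times the preceding one. Hence $\zeta:=\sum_jt^jn_j$ is finite, and the staircase $p=\zeta^{-1}\sum_jt^j\phi_j$ satisfies (7).

**Step 2: privacy on average over $\pi$.** For a finite set $U$, let $v(z)=\Pr[z\in U+A_1]$ and
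$$\sigma_i(U):=\mathbb E\big|(U+A_i)\setminus(U+\{A_1,\dots,A_{i-1}\})\big|=\sum_zv(z)(1-v(z))^{i-1}.$$
This sequence is nonincreasing in $i$, with $\sigma_1(U)=|U|$ and $\sum_{i\le N}\sigma_i(U)=\mu(U)$. Therefore
$$\sigma_{N+1}(X_j)\le\frac{\mu(X_j)-|X_j|}{N-1}\le\frac{L'-1}{N-1}|X_j|.\tag{13}$$
For each $a$ we have
$$p(z-a)-t^{-1}p(z)\le\zeta^{-1}\sum_jt^j\big(\phi_j(z-a)-\phi_{j+1}(z)\big)\le\zeta^{-1}\sum_jt^j\Pr\big[z\in(X_j+a)\setminus(X_j+F_{j+1})\big].$$
Take positive parts, sum over $z$, and average over $a\sim\pi$. By (13),
$$\sum_a\pi(a)\,\mathsf E_{L'e^\gamma}(T_ap\,\|\,p)\le\zeta^{-1}\sum_jt^j\,\mathbb E\,\sigma_{N+1}(X_j)\le\frac{L'-1}{N-1}.\tag{14}$$

**Step 3: privacy for every shift.** Let $\mathscr P$ be the weakly closed convex hull of all sumset staircases satisfying (7). The sets $S_j$ are compact, so every member of $\mathscr P$ satisfies (7) and $\mathscr P$ is weakly compact.

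Put $\Phi_a(P)=\mathsf E_{Le^\gamma}(T_aP\,\|\,P)$. This is the supremum of $\int(\xi(z+a)-Le^\gamma\xi(z))\,dP(z)$ over continuous $\xi:\mathbb R^n\to[0,1]$. It is therefore convex and lower semicontinuous in $P$.

Replacing the subscript $L'e^\gamma$ by $Le^\gamma$ increases the left side of (14) by at most $(L'-L)e^\gamma$. Letting $L'\downarrow L$ yields
$$\inf_{P\in\mathscr P}\sum_a\pi(a)\Phi_a(P)\le\delta\qquad\text{for every finitely supported }\pi.\tag{15}$$
If $N=\infty$, the argument applies to every finite sample size with the same $L$, so (15) holds with $\delta=0$.

By Sion's minimax theorem [22], for each finite $K_0\subset K$ some $P\in\mathscr P$ has $\max_{a\in K_0}\Phi_a(P)\le\delta$. The closed sets $\{\Phi_a\le\delta\}$, $a\in K$, thus have the finite intersection property. By compactness they have a common point, which satisfies (1). ∎

*Proof of Corollary 1.* Let $S$ be the $\|\cdot\|_*$-ball of radius $R$. Then $S_j$ lies in the ball of radius $R+jr$. Also, $\Lambda_N(K,\cdot)$ does not increase when the set is enlarged.

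If $R>\mathrm{err}_\rho(\varepsilon,\delta)$, Theorem 1 gives
$$\Lambda_{N_-}(K,S_J)\le e^{\varepsilon+\gamma}+\gamma e^\varepsilon\le e^{\varepsilon+2\gamma},$$
which proves the lower bound. If $R>R_{N_+}(\varepsilon-\gamma)$, apply Theorem 2 with $L=e^{\varepsilon-\gamma}$ and take $j=\lfloor\gamma^{-1}\log\frac1{1-\rho}\rfloor$ in (7). ∎

*Proof of Corollary 2.* With $S$ as above, Theorem 1 gives $\Lambda_\infty(K,S_J)\le e^{\varepsilon+2\gamma}$. Apply Theorem 2 to $S_J$ with $N=\infty$, and take $j=\lfloor\gamma^{-1}\log(1/\beta)\rfloor$. ∎

*Proof of Corollary 3.* Vitale's inequality [23] states that a finite centered Gaussian family $(\xi_i)$ satisfies
$$\mathbb E\exp\max_i\big(\xi_i-\tfrac12\mathbb E\xi_i^2\big)\le\exp\mathbb E\max_i\xi_i.$$
For $\xi_i=\langle\Sigma^{-1/2}a_i,G\rangle$, the left side equals $\int\max_ip(y-a_i)\,dy$, where $p$ is the density of $\mathcal N(0,\Sigma)$. Proposition 1 gives $\Lambda_\infty(K,S)\le e^{w+\gamma}$. Apply Theorem 2. ∎

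## Appendix C: Two Auxiliary Lemmas

For a mesh size $\omega>0$, let $[x]=\omega\lfloor x/\omega+1/2\rfloor$ denote coordinatewise rounding to $\omega\mathbb Z^m$.

**Lemma 2.** *The following hold.*

*(a) $G_{\theta b}(Z;\mathcal A)\ge\theta\,G_b(Z;\mathcal A)$ for $0<\theta\le1$.*

*(b) If $\mathcal A\subset\omega\mathbb Z^m$, then $G_b([Z];\mathcal A)\le G_b(Z;\mathcal A)$.*

*(c) If $Z_1,Z_2$ are independent and $\mathcal A\subset\mathcal A_1+\mathcal A_2$, then $G_b(Z_1+Z_2;\mathcal A)\le G_b(Z_1;\mathcal A_1)+G_b(Z_2;\mathcal A_2)$.*

*(d) If $U$ is uniform on $\mathcal B(\tau)$, then $G_\infty(U;\mathcal B(u))\le m\log(1+u/\tau)$.*

*(e) For finite $\mathcal A$, the map $(P,b)\mapsto G_b(P;\mathcal A)$ is upper semicontinuous, with total variation distance on $P$ and $b\in[0,\infty]$.*

*(f) Under Assumption 1, $\Gamma(b,\cdot)$ is finite and continuous on $(0,\infty)$.*

*Proof.* If $A$ is a function of a finitely valued $V$, then $I(V;Z+A\mid A)=I(V;Z\mid A)$. Hence
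$$\Delta(Z;A)=I(V;Z+A)-I(V;Z).\tag{16}$$

(a) Let $T$ be an independent Bernoulli$(\theta)$ variable and $V=(T,TA)$. Then $I(TA;Z)\le I(V;Z)=\theta I(A;Z)$ and $I(V;Z+TA)\ge\theta I(A;Z+A)$. Apply (16) to the shift $TA$.

(b) Extend a coupling of $A$ and $[Z]$ to a Markov chain $A-[Z]-Z$. Then $I(A;Z)=I(A;[Z])$. Since $[Z]+A=[Z+A]$, data processing gives the claim.

(c) Extend a coupling to a Markov chain $A-(Z_1+Z_2)-(Z_1,Z_2)$, so that $I(A;Z_1,Z_2)=I(A;Z_1+Z_2)\le b$. Write $A=A_1+A_2$, where each $A_i\in\mathcal A_i$ is a function of $A$, and let $Y_i=Z_i+A_i$. The chain rule and independence give
$$I(A;Y_1+Y_2)\le I(A;Y_1,Y_2)\le I(A;Y_1)+I(A;Y_2)+I(Y_1;Y_2\mid A),$$
$$I(A;Z_1,Z_2)=I(A;Z_1)+I(A;Z_2)+I(Z_1;Z_2\mid A).$$
The two conditional informations are equal and at most $H(A)$. Subtract, apply (16), and note that $I(A_i;Z_i)\le b$.

(d) We have $\Delta(U;A)=h(U+A)-h(U)$ and $U+A\in\mathcal B(\tau+u)$.

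(e) Two joint laws of a pair $(A,V)$ at total variation distance $u$ are mixtures with a common component of weight $1-u$. Revealing the component lowers $H(A\mid V)$ by at most the binary entropy $h_2(u)$. The two values of $H(A\mid V)$ therefore differ by at most $u\log|\mathcal A|+h_2(u)$.

It follows that both $I(A;Z)$ and $\Delta(Z;A)=H(A\mid Z)-H(A\mid Z+A)$ are uniformly continuous in the joint law. If $(P_i,b_i)\to(P,b)$, using the same conditional law of $A$ under $P_i$ and $P$ gives
$$G_{b_i}(P_i;\mathcal A)\le G_{b_i+o(1)}(P;\mathcal A)+o(1).$$
This suffices if $b=\infty$. If $0<b<\infty$, apply (a). If $b=0$, Pinsker's inequality shows that the coupling is within $o(1)$ of the product of its marginals, and uniform continuity applies again.

(f) Fix $C_0>0$. Let $U$ be uniform on a ball small enough that $\mathbb Ec(U)\le C_0/2$. By (d), $B:=G_\infty(U;\mathcal B(s))$ is finite.

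Let $Z$ have law $P$ with probability $1-\theta$ and the law of $U$ otherwise, and let $T$ indicate the component. Given $A$ with $I(A;Z)\le b$, arrange that $A-Z-T$ is a Markov chain. Then
$$I(A;Z)=I(A;T)+I(A;Z\mid T),\qquad I(A;Z+A)\le I(A;T)+I(A;Z+A\mid T).$$
Consequently, by (a),
$$\Delta(Z;A)\le(1-\theta)G_{b/(1-\theta)}(P;\mathcal B(s))+\theta B\le G_b(P;\mathcal B(s))+\theta B.$$
For $C\ge C_0$ this gives $\Gamma(b,C)\le\Gamma(b,(1-\theta/2)C)\le\Gamma(b,C)+\theta B$. Also $\Gamma(b,C)\le B$. ∎

The next lemma shows that adaptivity has little power against exchangeable noise. Its proof uses the device, familiar from bandit problems, of keeping a separate stack of observations for each action.

**Lemma 3.** *Let $\mathcal A\subset\omega\mathbb Z^m$ be finite, and let $p$ be a permutation-invariant distribution on $(\omega\mathbb Z^m)^k$ satisfying (1) for $K=\mathcal A^k$. If each $a_t(y)\in\mathcal A$ depends only on $y_1,\dots,y_{t-1}$, then*
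$$\sum_y\big(p(y-a(y))-e^\varepsilon p(y)\big)^+\le(k+1)^{|\mathcal A|}\delta.$$

*Proof.* Order $\mathcal A$. Sort the pairs $(a_t(y),y_t)$ by their first entry, keeping ties in chronological order, to obtain sequences $(\bar a,\bar y)$.

The map $y\mapsto(\bar a,\bar y)$ is injective. Indeed, $y_1,\dots,y_{t-1}$ determine $a_t(y)$, and $y_t$ is then the next unused entry of $\bar y$ with that label.

By permutation invariance, the summand equals $(p(\bar y-\bar a)-e^\varepsilon p(\bar y))^+$. There are at most $(k+1)^{|\mathcal A|}$ sorted sequences $\bar a$, and each contributes at most $\delta$. ∎

## Appendix D: Proof of Theorem 3

The *type* of a sequence is its empirical distribution. Fix a mesh $\omega$, and consider sequences in $(\omega\mathbb Z^m)^k$ whose average cost is at most a fixed constant. They satisfy $\sum_t\|z_t\|^\alpha=O(k)$.

For every $u\ge1$, such a sequence has $O(u^m+k/u^\alpha)$ distinct entries, and hence $O(k^{m/(m+\alpha)})$ of them. These entries come from a fixed set of size polynomial in $k$. Thus there are only $e^{o(k)}$ possible types.

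### A. Achievability

**Step 1: discretization.** Fix $0<C_0<C$ and $\eta>0$. Choose $Z$ with $\mathbb Ec(Z)\le C_0$ and $G_b(Z;\mathcal B(s))\le\Gamma(b,C_0)+\eta$. For a mesh $\omega$, put
$$\theta=\sqrt m\,\omega/s,\qquad\mathcal A=\omega\mathbb Z^m\cap\mathcal B((1+\theta)s),\qquad c_\omega(z)=\max_{\|u\|\le\sqrt m\,\omega}c(z+u).$$
Let $P$ be the law of $[(1+\theta)Z]$. By dominated convergence, we may fix $\omega$ so that $\mathbb E_P[c_\omega]<C$. Scaling and Lemma 2(b) give $G_b(P;\mathcal A)\le\Gamma(b,C_0)+\eta$.

Obtain a type $P_k$ by rounding each $P(z)$, $z\ne0$, down to a multiple of $1/k$ and moving the remaining mass to $0$. Then $P_k\to P$ in total variation, and $\mathbb E_{P_k}[c_\omega]\to\mathbb E_P[c_\omega]$.

Let $\Gamma_0=\Gamma(b,C_0)+2\eta$. By Lemma 2(e), $G_{b'}(P_k;\mathcal A)\le\Gamma_0$ for all large $k$. Here $b'\in(b,\infty)$ is fixed and close to $b$ if $b<\infty$, and $b'=\infty$ otherwise.

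**Step 2: expansion of a type class.** Let $X$ be the set of sequences of type $P_k$. The support bound above gives $|X|\ge e^{kH(P_k)-o(k)}$. Let $N=1+\lceil e^{k(\Gamma_0+b')}\rceil$, and take any $F\subset\mathcal A^k$ with $|F|\le N$.

Group the pairs in $X\times F$ by joint type. There are $e^{o(k)}$ groups. Let $(\bar Z,\bar A)$ be distributed according to one joint type.

- If $I(\bar A;\bar Z)\le b'$, all sums from this group have the type of $\bar Z+\bar A$. There are at most $e^{kH(\bar Z+\bar A)}\le e^{k(H(P_k)+\Gamma_0)}$ of them.
- Otherwise $b'<\infty$, and the group has at most $Ne^{kH(\bar Z\mid\bar A)}\le3e^{k(H(P_k)+\Gamma_0)}$ pairs.

Hence $\Lambda_N(\mathcal A^k,X)\le e^{k\Gamma_0+o(k)}$.

**Step 3: the mechanism.** Apply Theorem 2 with $K=\mathcal A^k$, $S=X$, and $\gamma=\sqrt k$. This gives lattice-valued noise $(Z_1,\dots,Z_k)$ with $\varepsilon=k\Gamma_0+o(k)$ and $\delta\le e^{-kb'+o(k)}$, where $\delta=0$ if $b=\infty$. A uniformly random permutation of the rounds preserves (1) and (7), so we may assume that its law $p$ is permutation invariant.

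The mechanism draws this noise in advance and releases $Y_t=[x_t]+Z_t$. When the noise lies in $S_j$, the average cost is $O(1+j^\alpha)$. By (7), the expected average cost is at most
$$\mathbb E_{P_k}[c_\omega]+O\Big(\sum_{j\ge1}j^\alpha e^{-j\sqrt k}\Big),$$
which is below $C$ for large $k$.

By convexity, it suffices to check privacy against deterministic analysts. The two transcript probabilities are then $p(y-[x(y)])$ and $p(y-[x'(y)])$. The substitution $y\mapsto y-[x'(y)]$ is a causal bijection of the lattice with a causal inverse, and $[x_t]-[x_t']\in\mathcal A$. Lemma 3 bounds the divergence by $(k+1)^{|\mathcal A|}\delta$, which is at most $\delta_k$ for large $k$.

Thus $\limsup\varepsilon_k^\star/k\le\Gamma_0$. Let $\eta\to0$ and $C_0\uparrow C$, and apply Lemma 2(f).

### B. Converse

A mechanism facing non-adaptive analysts defines a mechanism in the sense of Sec. II, with $\mathcal U=K=\mathcal B(s)^k$. Fix $\eta\in(0,1)$ and let
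$$S=\Big\{z:\sum_tc(z_t)\le k(C+\eta)\Big\}.$$
By Markov's inequality, the error lies in $S$ with probability at least $\rho=\eta/(C+\eta)$. Take $\gamma=1+\log(1/\rho)$ in Theorem 1, so that $J=0$. This gives
$$\Lambda_N(K,S)\le\big(e^{\varepsilon+1}+N\delta_k\big)/\rho.\tag{17}$$
We now bound the left side from below.

**Step 1: discretization.** By Assumption 1, there is $\tau>0$ such that $c(x+u)\le(1+\eta)c(x)+\eta$ for all $x$ and all $\|u\|\le2\tau$. Choose $\omega$ with $\sqrt m\,\omega\le\tau$ and $m\log(1+\sqrt m\,\omega/\tau)\le\eta$. Put
$$\mathcal A=\omega\mathbb Z^m\cap\mathcal B(s),\qquad C_1=(1+\eta)(C+\eta)+\eta.$$
Rounding toward zero shows that $\mathcal B(s)\subset\mathcal A+\mathcal B(\sqrt m\,\omega)$.

Call a lattice sequence *admissible* if some point of $S$ is within $\sqrt m\,\omega$ of it in every round. Let $Z$ have the type $P$ of an admissible sequence, and let $U$ be independent and uniform on $\mathcal B(\tau)$. Then $\mathbb Ec(Z+U)\le C_1$. Lemma 2(c) and (d) give
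$$G_b(P;\mathcal A)\ge\Gamma(b,C_1)-\eta.\tag{18}$$
Put $\Gamma_1=(1-\eta)(\Gamma(b,C_1)-2\eta)$. We show that $\varepsilon\ge k(\Gamma_1-2\eta)-O(1)$. We may assume $\Gamma_1>2\eta$.

**Step 2: a kernel for each type.** Let $\theta=\eta b/3$ if $0<b<\infty$, and $\theta=\eta$ otherwise. Choose a finite family $\mathcal Q$ of strictly positive distributions on $\mathcal A$ such that every distribution on $\mathcal A$ is at most $e^\theta q$ for some $q\in\mathcal Q$.

For each admissible type $P$, we choose $q\in\mathcal Q$ and a kernel $W(a\mid z)$ whose gain under $P$ is at least $\Gamma_1$. We also define a number $b_*$ that does not depend on $P$.

- If $0<b<\infty$, use (18) and Lemma 2(a) to choose $W$ with $I(A;Z)\le(1-\eta)b$. Set $b_*=b-\theta$.
- If $b=\infty$, choose $W$ by (18). Then $I(A;Z)\le\log|\mathcal A|$. Set $b_*=\log|\mathcal A|+2\theta$.
- If $b=0$, use (18) to choose an independent shift with gain at least $\Gamma(b,C_1)-2\eta$. Its law is at most $e^\eta q$ for some $q\in\mathcal Q$. Set $W(\cdot\mid z)=q$ and $b_*=0$. Mutual information is concave in the input law, so at least a fraction $e^{-\eta}\ge1-\eta$ of the gain is retained.

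In the first two cases, choose $q$ so that the law of $A$ is at most $e^\theta q$. Then $\mathbb E\log(W(A\mid Z)/q(A))\le b_*-\theta$. In all three cases, $e^{kb_*}\delta_k\to0$.

Let $V(a\mid y)$ be the conditional law of $A$ given $Z+A=y$. For an admissible $z$ of type $P$, call $a\in\mathcal A^k$ *good* if
$$\sum_t\log\frac{W(a_t\mid z_t)}{q(a_t)}\le kb_*\qquad\text{and}\qquad\sum_t\log\frac{V(a_t\mid z_t+a_t)}{W(a_t\mid z_t)}\ge k(\Gamma_1-\eta).$$

Draw the $a_t$ independently from $W(\cdot\mid z_t)$. The first sum is identically zero or has mean at most $k(b_*-\theta)$. The second has mean $k\Delta(Z;A)\ge k\Gamma_1$.

Both variances are $O(k)$, uniformly in $P$. Indeed, $\log q$ is bounded, and $u\log^2u\le1$ on $[0,1]$ implies that $\mathbb E\log^2W(A\mid Z)$ and $\mathbb E\log^2V(A\mid Z+A)$ are at most $|\mathcal A|$. By Chebyshev's inequality, $a$ is good with probability at least $1/2$ for all large $k$.

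**Step 3: every set expands.** Define
$$w(z,a)=\mathbf 1\{a\text{ is good for }z\}\prod_tW(a_t\mid z_t),\qquad\pi=\frac1{|\mathcal Q|}\sum_{q\in\mathcal Q}q^{\otimes k},\qquad L=e^{k(\Gamma_1-2\eta)}.$$
For large $k$,
$$\sum_aw(z,a)\ge\frac12,\qquad w(z,a)\le|\mathcal Q|e^{kb_*}\pi(a),\qquad\sum_{z\text{ admissible}}w(z,y-z)\le\frac1L.\tag{19}$$
For the last bound, goodness gives $w(z,a)\le e^{-k(\Gamma_1-\eta)}\prod_tV(a_t\mid y_t)$ when $y=z+a$. Each type therefore contributes at most $e^{-k(\Gamma_1-\eta)}$, and there are $e^{o(k)}$ types.

Let $N=\lceil|\mathcal Q|e^{kb_*}L\rceil$, and let $F$ consist of $N$ draws from $\pi$. For a finite set $X$ of admissible sequences, put $v(y)=\sum_{z\in X}\pi(y-z)$. By (19),
$$\Pr[y\in X+F]=1-(1-v(y))^N\ge\frac12\min(1,Nv(y))\ge\frac L2\sum_{z\in X}w(z,y-z).$$
Summing over $y$ gives $\mathbb E|X+F|\ge L|X|/4$.

An arbitrary finite $X\subset S$ splits along cosets of the lattice. Each part is a translate of a set of admissible sequences, and the sumsets of different parts are disjoint. Hence $\Lambda_N(K,S)\ge L/4$.

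Since $N\delta_k=o(L)$, inequality (17) gives $\varepsilon\ge\log L-O(1)$. Let $k\to\infty$ and then $\eta\to0$, using Lemma 2(f). ∎

## Appendix E: Proofs of Theorems 4 and 5

*Proof of Theorem 4.* The first inequality follows from Theorem 3 with $\delta_k=1/k$, because $\varepsilon_k^\star$ is nonincreasing in $\delta$.

Let $Z\sim P$ attain $\mathrm{KL}^\star$. This value is positive, since $T_aP\ne P$ for $a\ne0$. It is finite, as Laplace noise of small scale shows. For an independent shift $A\sim\pi$ in $\mathcal B(s)$,
$$I(A;A+Z)=\mathbb E\,D(T_AP\,\|\,P)-D(\pi*P\,\|\,P)\le\mathrm{KL}^\star-D(\pi*P\,\|\,P).\tag{20}$$
Taking $A$ uniform on the ball shows that $h(P)>-\infty$. The cost constraint gives $h(P)<\infty$.

Suppose that $G_0(P;\mathcal B(s))=\mathrm{KL}^\star$. Then there are laws $\pi_i$ with $h(\pi_i*P)-h(P)\to\mathrm{KL}^\star$. By (20) and Pinsker's inequality, $\pi_i*P\to P$ in total variation.

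Entropy is upper semicontinuous along this sequence. To see this, let $Q_0$ have density proportional to $\exp(-\|x\|^{\alpha/2})$, and write
$$h(Q)=\mathbb E_Q\|x\|^{\alpha/2}-D(Q\,\|\,Q_0)+\text{const}.$$
The first term converges because the $\alpha$-th moments are bounded, and the divergence is lower semicontinuous. It follows that $\mathrm{KL}^\star\le0$, a contradiction. Hence $\Gamma(0,C)\le G_0(P;\mathcal B(s))<\mathrm{KL}^\star$. ∎

*Proof of Theorem 5.* For the upper bound, let $Z\sim\mathcal N(0,\frac CmI_m)$, and let $A\in\mathcal B(s)$ satisfy $I(A;Z)\le b$. For every real $u$,
$$b\ge h(Z)-h(Z-uA)\ge\frac m2\log\frac C{\mathbb E\|Z-uA\|^2}.$$
Optimizing over $u$ gives $\mathbb E\langle Z,A\rangle\le s\sqrt{C(1-e^{-2b/m})}$. The Gaussian maximum-entropy bound then gives $h(Z+A)-h(Z)\le g(b,s/\sqrt C)$.

For the lower bound, we use an inequality of Aras and Courtade [21, Corollary 3]. Write $\mathsf N(\cdot)=e^{2h(\cdot)/m}$. Any two laws on $\mathbb R^m$ with finite entropies and second moments have a coupling $(Z,A)$ with $I(A;Z)\le b$ and
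$$\mathsf N(Z+A)\ge\mathsf N(Z)+\mathsf N(A)+2\sqrt{(1-e^{-2b/m})\,\mathsf N(Z)\,\mathsf N(A)}.\tag{21}$$

Let $b<\infty$ and $\mathbb E\|Z\|^2\le C$. Add a small independent centered Gaussian to $Z$. This makes its entropy finite and leaves its second moment at most some $C'$ arbitrarily close to $C$. By Lemma 2(c) with $\mathcal A_2=\{0\}$, it does not increase $G_b$.

Take $A$ uniform on $\mathcal B(s)$. Since $\mathsf N(Z)\le2\pi eC'/m$, we have $\mathsf N(A)/\mathsf N(Z)\ge\kappa_m^2s^2/C'$. The coupling in (21) therefore satisfies
$$I(A;Z+A)-I(A;Z)=h(Z+A)-h(Z)\ge g\big(b,\kappa_ms/\sqrt{C'}\big).$$
Now quantize $A$ within the ball, more and more finely. Quantization cannot increase $I(A;Z)$, and $I(A;Z+A)$ is lower semicontinuous under weak convergence. The same lower bound thus holds for $G_b(Z;\mathcal B(s))$.

Let $C'\downarrow C$. The case $b=\infty$ follows by monotonicity in $b$. Finally, the maximum-entropy bound gives $\kappa_m\le1$, and concavity of the logarithm then gives $g(b,\kappa_mx)\ge\kappa_m^2\,g(b,x)$. ∎
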